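# Malicious Damage in Neural Associative Memory: How Many Links Must Be Cut?

Claude

*Autonomous unpublished manuscript*

**Abstract—** The outer-product network of $n$ neurons keeps a capacity of order $n/\log n$ when half of its links are severed at random. We ask what happens when an adversary chooses the links. The network is fully interconnected by one-way links, is updated synchronously with zero thresholds and $\operatorname{sgn}0=1$, and may make a small fraction of errors in recall. For $m$ random memories, with $m\to\infty$ and $m$ at most a small multiple of $n/\log n$, we find three thresholds to within constant factors. *The fraction of links that must be cut is of order $1/\sqrt{m\log m}$ to erase one memory, and of order $1/\sqrt m$ to erase all of them. If no neuron may lose more than its share, erasing all of them takes a fraction of order $m^{-1/4}/\log m$.* No choice of weights does much better when only the total number of cuts is limited. If $\epsilon^3n\to\infty$ and $\log m=o(n)$, then for every weight matrix some $\epsilon n^2$ cuts leave only $O(\epsilon^{-2}\log(e/\epsilon))$ of the random memories recallable.

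**Index Terms—** Neural networks, robustness, worst-case damage, resilience, outer-product algorithm.

## I. Introduction

### A. The Problem

Venkatesh [1] tested the folk theorem that neural networks tolerate damage by letting a devil sever the links of an outer-product network at random. If each link survives with probability $p$, and the average degree $pn$ is not too small, the network still stores of the order of $pn/\log pn^2$ memories and corrects random errors. That devil does not look at what it cuts, and the paper closes by proposing a benevolent one. We consider the remaining case.

*Question:* How many links must a malicious devil, who knows the weights and the memories, sever to make the network forget?

The intact network is well understood [2]–[4]. The rigorous theory of sparse networks [1], [5]–[8] treats graphs chosen independently of the memories, and its worst-case results concern errors in the probe. Pruning that depends on the weights or the memories has been studied as a way to store efficiently [9], [10], and attacks on hubs have been simulated [11]. Among recent adversarial results, Gaikwad [12] lets an adversary corrupt neuron states in a dense associative memory. Kumar *et al.* [13] let one add links into a few neurons of a specially built block-cyclic network. We know of no earlier determination of how much worst-case link loss a network storing random memories can bear.

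Following the usage for resilience of graphs [14], we give the devil either a *global* budget of $\epsilon n^2$ links in all, or a *local* budget of $\epsilon n$ inputs at each neuron. For the synchronous outer-product network, with $m\to\infty$ and $m$ at most a small multiple of $n/\log n$, the critical orders of $\epsilon$ for approximate recall are as follows.

| | Global budget | Local budget |
|---|---|---|
| Some memory can be erased | $(m\log m)^{-1/2}$ | $(m\log m)^{-1/2}$ |
| Most memories, indeed all, can be erased | $m^{-1/2}$ | $m^{-1/4}/\log m$ |

Under a global budget, erasing everything costs only a factor of order $\sqrt{\log m}$ more than erasing one memory. The reason is that a coalition of about $n/\sqrt m$ neurons can overrule the rest once its outgoing links have been pruned by sign. The second row of the table is the price of capturing such a coalition. We also show that, for $\epsilon^3n\to\infty$, no weight matrix improves on the resulting inverse-square law $m\asymp\epsilon^{-2}$ for the global budget by more than a logarithmic factor.

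Several ideas come from elsewhere. Uniform control of all small error sets follows Komlós and Paturi [3]. Small controlling coalitions are familiar in majority dynamics [15], and small malicious circuits have been planted in feedforward networks by editing weights [16]. Lemma 6 uses the margin method of learning theory [17] and is related to the fact that random sign matrices admit no large margin [18].

*Notation:* We write $\mathbb B=\{-1,1\}$, $[k]=\{1,\dots,k\}$, $\mathbf 1=(1,\dots,1)$ and $y_+=\max(y,0)$. The Euclidean and operator norms are both $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Logarithms are natural, and $c_1,c_2,\dots$ are absolute positive constants. We put
$$\psi(x)=x\log(e/x),\qquad \phi(s)=n\psi(s/n),$$
with $\psi(0)=0$. Then $\psi$ increases on $[0,1]$, $\psi(x)^2\le 2x$, and $\binom ns\le e^{\phi(s)}$. "With high probability" means with probability $1-o(1)$ over the memories. Throughout, $n$ is sufficiently large.

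### B. The Setting

A network is a real $n\times n$ matrix $W=(w_{ij})$. A *damage* is a list $D=(D_1,\dots,D_n)$, where $D_i\subseteq[n]$ is the set of inputs severed at neuron $i$. The damaged network iterates the map $F:\mathbb B^n\to\mathbb B^n$ given by
$$F(x)_i=\operatorname{sgn}\Big(\sum_{j\notin D_i}w_{ij}x_j\Big).$$
The sum is the *field* at $i$. As in [1], links are severed one direction at a time and $\operatorname{sgn}0=1$. We call $D$ a *global $\epsilon$-damage* if $\sum_i|D_i|\le\epsilon n^2$, and a *local $\epsilon$-damage* if $\max_i|D_i|\le\epsilon n$. Here $0<\epsilon\le1$.

The memories $u^1,\dots,u^m$ are independent and uniform on $\mathbb B^n$. They form the columns of an $n\times m$ matrix $U$ with rows $u_1,\dots,u_n$. We write $U_{S,A}$ for the submatrix with rows $S$ and columns $A$, and $U_S$ for $U_{S,[m]}$.

Fix $0\le\rho<1/2$ and put $\theta=1-2\rho$. The *probe* $\hat u^\alpha$ is obtained by flipping each component of $u^\alpha$ independently with probability $\rho$. The damage may depend on the memories in any way, and the probe is drawn afterwards.

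*Definition 1:* Given the memories and the damage, $u^\alpha$ is *retained within radius $r$* if, with probability at least $1-n^{-2}$ over the probe, every state $F^t(\hat u^\alpha)$, $t\ge1$, is within Hamming distance $r$ of $u^\alpha$. It is *erased* if, with probability at least $1-n^{-2}$ over the probe, $F^t(\hat u^\alpha)=\mathbf 1$ for all large $t$.

Some error must be tolerated, since $n$ cuts disable a neuron.

### C. The Algorithm

In Sections II–IV the weights are given by the outer-product algorithm,
$$W=UU^{T}-mI, \tag{1}$$
so that $w_{ij}=\langle u_i,u_j\rangle$ for $i\ne j$ and $w_{ii}=0$. In those sections we assume
$$m\to\infty,\qquad m\le c_0\,n/\log n, \tag{2}$$
where $c_0\le1$ is a sufficiently small positive constant depending only on $\rho$. With high probability every memory then differs from $\mathbf 1$ in $(\frac12+o(1))n$ places, so erasure is a complete failure of recall.

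## II. A Global Budget

**Theorem 1:** Assume (1) and (2). With high probability the following hold.

a) For every $\epsilon$ and every global $\epsilon$-damage, all but a fraction at most $c_1\epsilon\sqrt m$ of the memories are retained within radius $n/\sqrt m$.

b) If $\epsilon\ge c_2/\sqrt m$, there is a global $\epsilon$-damage under which $\mathbf 1$ is a fixed point that every initial state reaches in $O(\log n)$ steps. In particular, every memory is erased.

*Remarks:* When $m$ is of order $n/\log n$, some $O(n^{3/2}\sqrt{\log n})$ cuts destroy a network that would survive $n^2/2$ random ones. The devil in b) needs to know only the signs of the weights.

A one-step analysis does not reveal this collapse. Lemma 3 and the proof of Lemma 4 show that the first update makes only $O(\epsilon n)$ errors per memory on average.

*Proof:* We begin with a concentration estimate used in all our attacks on the outer-product network.

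**Lemma 1:** Fix $i$. For each $j\ne i$, let $g_j\in[-1,1]$ be a fixed function of $u_i$, $u_j$ and the noise in the $j$th component of a probe. With probability at least $1-n^{-10}$, the sum $\sum_{j\ne i}w_{ij}g_j$ is within $\theta n/10$ of its conditional mean given $u_i$.

*Proof:* Given $u_i$, the terms are independent, and each $w_{ij}$ is a sum of $m$ fair signs. By Lemma A2 b), the failure probability is at most $2e^{-c\theta^2n/m}$ for an absolute $c>0$. This is at most $n^{-10}$ by (2). □

We shall apply Lemma 1 to at most $n^2$ sums at a time. By Markov's inequality, the memories are then, with high probability, such that all these estimates hold with probability at least $1-n^{-2}$ over the probes.

The next lemma lists all the properties of the memories needed for a). Put $h=\lfloor n/(40\sqrt m)\rfloor$.

**Lemma 2:** There is a constant $c_3\ge1$ such that, with high probability, the following hold for all $i$ and $\alpha$ and all nonempty $S\subseteq[n]$ and $A\subseteq[m]$:
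$$u_i^\alpha\sum_jw_{ij}u_j^\alpha\ge 3n/4, \tag{3}$$
$$\|U_{S,A}\|^2\le c_3\big(\phi(|S|)+|A|\log(em/|A|)\big), \tag{4}$$
$$\sum_{j\in S}w_{ij}^2\le18\,m\,\phi(|S|). \tag{5}$$
Moreover, whenever $|T|\le h$ and $|J|\le2h$,
$$\sum_{i\in T}\sum_{j\in J}|w_{ij}|\le9h^2\sqrt m. \tag{6}$$

*Proof:* Write $s=|S|$ and $a=|A|$, and note that $\phi(s)\ge\max(s,\log n)$.

The left side of (3) has conditional mean $n-1$, so Lemma 1 applies.

For (4), use Lemma A2 a) with $t^2=4\phi(s)+4a\log(em/a)$. The union bound over $S$ and $A$ gives failure probability at most $2nm\cdot n^{-3}$.

For (5), we may assume $i\notin S$. Condition on $u_i$, and apply Lemma A1 with $t=4\phi(s)$ to the block-diagonal matrix made of $s$ copies of the row $u_i$. Its squared Frobenius and operator norms are $sm$ and $m$. The union bound gives failure probability at most $n^2\cdot n^{-3}$.

For (6), let $s=3h$, and split a set $S$ of size $s$ into disjoint parts $S_1,S_2$. Condition on $U_{S_2}$, and apply Lemma A1 with $t=3\phi(s)$ to the block-diagonal matrix made of $|S_1|$ copies of $U_{S_2}$. There are at most $e^{2\phi(s)}$ pairs $(S_1,S_2)$. Using (4), we find that with high probability all of them satisfy
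$$\sum_{i\in S_1}\sum_{j\in S_2}w_{ij}^2\le\frac{s^2m}{2}+12c_3\,\phi(s)\big(\phi(s)+m\big)\le s^2m.$$
The last step holds because $\phi(s)=O(s\log m)$, $m\to\infty$ and $s=\Omega(\sqrt n)$.

A uniformly random split places a given ordered pair of distinct elements of $S$ in $S_1\times S_2$ with probability $1/4$. Hence $\sum_{i,j\in S}w_{ij}^2\le4s^2m=36h^2m$. Choose $S\supseteq T\cup J$. The Cauchy–Schwarz inequality bounds the sum in (6) by $(2h^2\cdot36h^2m)^{1/2}\le 9h^2\sqrt m$. □

Fix memories satisfying (3)–(6), and fix any damage. Call neuron $i$ *weak for $\alpha$* if
$$u_i^\alpha\sum_{j\notin D_i}w_{ij}u_j^\alpha<n/2.$$
The number of memories that can be weakened at one neuron is roughly quadratic in the damage it receives.

**Lemma 3:** Neuron $i$ is weak for at most $c_4\,m\,\psi(|D_i|/n)^2$ memories.

*Proof:* Let $A$ be the set of these memories. Suppose $a=|A|\ge1$, and put $d=|D_i|$. By (3), $|\sum_{j\in D_i}w_{ij}u_j^\alpha|\ge n/4$ for each $\alpha\in A$. Squaring, summing, and using (4) and (5), we get
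$$\frac{an^2}{16}\le\|U_{D_i,A}\|^2\sum_{j\in D_i}w_{ij}^2\le18c_3\,m\,\phi(d)^2+18c_3\,a\,m\,\phi(d)\log(em).$$
Since $\phi(d)\le n$, the last term is at most $an^2/32$ by (2). The claim follows with $c_4=576c_3$. □

**Lemma 4:** If at most $h$ neurons are weak for $\alpha$, then $u^\alpha$ is retained within radius $2h$.

*Proof:* Suppose $i$ is not weak for $\alpha$. At the probe, its field multiplied by $u_i^\alpha$ has mean at least $\theta n/2$. By (5), $\sum_jw_{ij}^2\le18mn$, so Hoeffding's inequality bounds the probability of an error at $i$ by $e^{-\theta^2n/(144m)}\le n^{-3}$. Thus, with probability at least $1-n^{-2}$, the first update errs only at weak neurons.

Now let $x$ differ from $u^\alpha$ on a set $J$ with $|J|\le2h$. If $i$ is not weak and $F(x)_i\ne u_i^\alpha$, its field has moved by at least $n/2$, so $\sum_{j\in J}|w_{ij}|\ge n/4$. If there were $h$ such neurons, (6) would give
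$$hn/4\le9h^2\sqrt m\le9hn/40,$$
which is false. So $F(x)$ again has at most $2h$ errors, and the lemma follows by induction. □

Counting weak pairs $(i,\alpha)$, we see that the fraction of memories not retained within radius $n/\sqrt m$ is at most
$$\frac{c_4}{h}\sum_{i}\psi(|D_i|/n)^2\le50c_4\sqrt m\cdot\frac1n\sum_i\psi(|D_i|/n)^2. \tag{7}$$
Since $\psi(x)^2\le2x$, part a) follows with $c_1=100c_4$.

For b), let $H$ consist of the first $\lceil25c_3n/\sqrt m\rceil$ neurons. Sever every input of every neuron in $H$. For $i\notin H$, sever the inputs $j\in H$ with $w_{ij}<0$. This makes at most $2|H|n\le c_2n^2/\sqrt m$ cuts, where $c_2=51c_3$. From the first update on, all neurons in $H$ are in state $1$.

For $i\notin H$, the field at the state $\mathbf 1$ has conditional mean
$$|H|\,E(w_{ij})_+\sim25c_3n/\sqrt{2\pi}.$$
By Lemma 1, with high probability all these fields exceed $8c_3n$. Also, (4) gives $\|W\|\le2c_3n$.

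Suppose $x$ equals $1$ on $H$ and has $N$ negative components. For $i\notin H$, the fields at $x$ and at $\mathbf 1$ differ by exactly $(W(x-\mathbf 1))_i$. If $F(x)$ has $N'$ negative components, it follows that
$$N'(8c_3n)^2\le\|W(x-\mathbf 1)\|^2\le(2c_3n)^2\cdot4N.$$
Hence $N'\le N/4$, which proves b). □

## III. A Local Budget

The preceding attack strips a few neurons of all their inputs. A local budget forbids this, and the exponent changes.

**Theorem 2:** Assume (1) and (2). With high probability the following hold.

a) For every $\epsilon$ and every local $\epsilon$-damage, all but a fraction at most $c_1\sqrt m\,\epsilon^2\log^2(e/\epsilon)$ of the memories are retained within radius $n/\sqrt m$.

b) If $\epsilon\ge50\,m^{-1/4}/\log m$, there is a local $\epsilon$-damage that erases every memory, the fixed point $\mathbf 1$ being reached within four steps.

*Remarks:* If $\epsilon\le\kappa m^{-1/4}/\log m$ with $\kappa>0$ fixed, the fraction in a) is eventually at most $c_1\kappa^2$. The two parts therefore match in order, including the logarithm.

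By Lemma 3, a lightly damaged neuron can be turned against only a few memories. The devil therefore gives each small group of memories its own coalition, and wires the coalitions so that any one of them sets off the others. No ties occur in this attack, so the convention $\operatorname{sgn}0=1$ plays no part in it.

*Proof:* Part a) follows from (7) and the monotonicity of $\psi$. For b), we may take $\epsilon=50m^{-1/4}/\log m$.

Let $L=\lfloor m^{1/6}/2\rfloor$. Partition the neurons into blocks $B_g$ and the memories into groups $A_g$, both indexed by $g\in[L]^3$ and as equal in size as possible. Then
$$|B_g|\sim8n/\sqrt m,\qquad |A_g|\sim8\sqrt m.$$
The distance between two blocks is the number of coordinates in which their indices differ. Define $\tau$ by $2Q(\tau)=\sqrt\epsilon$, where $Q$ is the standard normal tail. Then $\tau^2\sim\frac14\log m$.

Let $i\in B_g$ and $j\ne i$, and put $k=|A_g|$.

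* If the block of $j$ is at distance at most $1$ from $B_g$, call the input $j$ a *relay*. Sever it exactly when $w_{ij}<0$.
* Otherwise call it a *trigger*, and define
$$S=\sum_{\beta\in A_g}u_j^\beta,\qquad V=\sum_{\beta\in A_g}u_i^\beta u_j^\beta,\qquad R=\sum_{\beta\notin A_g}u_i^\beta u_j^\beta,$$
so that $w_{ij}=R+V$. Sever it exactly when
$$|S|\ge\tau\sqrt k,\qquad|R|\ge\tau\sqrt{m-k},\qquad RS<0.$$
Let $I$ be the indicator of this event.

In the rest of this proof, expectations are conditional on $u_i$, and all estimates are uniform in $u_i$. Given $u_i$, the sum $R$ is independent of $(u_j^\beta)_{\beta\in A_g}$. Lemma A3 therefore gives $EI\sim\epsilon/2$.

The number of severed triggers at a neuron is binomial, with mean $(\frac12+o(1))\epsilon n$, and $\epsilon n\ge\sqrt n$. The number of relays is $O(n/L^2)=O(nm^{-1/3})=o(\epsilon n)$. By Chernoff's bound, with high probability this is a local $\epsilon$-damage.

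**Lemma 5:** Let $\tilde w$ be the weight of input $j$ at $i\in B_g$ after the damage. For a relay,
$$E\tilde w\sim\sqrt{m/(2\pi)},\qquad E(\tilde wu_j^\alpha)=u_i^\alpha/2.$$
For a trigger, $E\tilde w=0$, and
$$E(\tilde wu_j^\alpha)=u_i^\alpha+o(1)\quad(\alpha\notin A_g),\qquad E(\tilde wu_j^\alpha)\ge1\quad(\alpha\in A_g).$$

*Proof:* Write $w=w_{ij}$, and note that $E(wu_j^\alpha)=u_i^\alpha$. For a relay, $\tilde w=(w+|w|)/2$. The symmetry $u_j\mapsto-u_j$ gives $E(|w|u_j^\alpha)=0$, and Lemma A3 gives $E\tilde w$.

For a trigger, $\tilde w=(1-I)w$. The same symmetry preserves $I$ and reverses $w$, so $E\tilde w=0$.

Suppose $\alpha\notin A_g$. The products $u_i^\beta u_j^\beta$ with $\beta\notin A_g$ are independent fair signs, and $Iw$ depends on them only through their sum $R$. Hence
$$|E(Iwu_j^\alpha)|=\frac{|E(IwR)|}{m-k}\le\frac{(EI)^{1/2}(Ew^4\,ER^4)^{1/4}}{m-k}=O(\sqrt\epsilon).$$

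Suppose $\alpha\in A_g$. Since $IR$ depends on the signs $u_j^\beta$, $\beta\in A_g$, only through $S$,
$$-E(IRu_j^\alpha)=-\frac{E(IRS)}k\ge\tau^2\sqrt{\frac{m-k}{k}}\;EI\longrightarrow\frac{25}{4\sqrt8}>2.2.$$
With $y=\sqrt{2k\log m}$, we also have
$$|E(IVu_j^\alpha)|\le y\,EI+k\,P\{|V|>y\}\le y\,EI+\frac{2k}m=O\Big(\frac1{\sqrt{\log m}}\Big).$$
Therefore $E(\tilde wu_j^\alpha)\ge-1+2.2-o(1)\ge1$. □

Fix $g$ and $\alpha\in A_g$. For $t\ge1$, let $y^t$ be the state that equals $1$ on the blocks within distance $t-1$ of $B_g$ and agrees with $u^\alpha$ elsewhere. For $t\le3$ these blocks contain $o(n)$ neurons, while $y^4=y^5=\mathbf 1$. We claim that
$$F(\hat u^\alpha)=y^1,\qquad F(y^t)=y^{t+1}\quad(1\le t\le4). \tag{8}$$
Each field involved has the form required by Lemma 1, so it suffices to compute the means from Lemma 5.

At the probe, the relays contribute $o(n)$. The mean field is at least $(1-o(1))\theta n$ for $i\in B_g$, and is $(u_i^\alpha+o(1))\theta n$ for $i\notin B_g$.

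At $y^t$, first let $i$ lie in a block within distance $t$ of $B_g$. One of its relay blocks lies within distance $t-1$ of $B_g$, and contributes $(8/\sqrt{2\pi}+o(1))n\ge3n$ to the mean. Every other input contributes at least $-1-o(1)$. The mean field is thus at least $(2-o(1))n$.

Next let $i$ lie in a block at distance greater than $t$ from $B_g$. Then $t\le2$, none of its relay blocks has been set to $1$, and $\alpha$ is not in its group. Its mean field is $(u_i^\alpha+o(1))n$.

In every case the mean has the sign required by (8) and exceeds $\theta n/10$ in magnitude. Applying Lemma 1 to these $5nm$ fields proves (8) for all $\alpha$. □

## IV. The First Memory Lost

If all the memories must survive, the two budgets give the same threshold.

**Theorem 3:** Assume (1) and (2), and fix $0<\eta<1/2$. There is a constant $c(\eta)>0$ such that, with high probability, the following hold.

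a) If $\epsilon\le c(\eta)/\sqrt{m\log m}$, then under every global $\epsilon$-damage all memories are retained within radius $\eta n$.

b) If $\epsilon\ge4/\sqrt{m\log m}$, then for every $\alpha$ there is a local $\epsilon$-damage that erases $u^\alpha$.

*Remark:* Every local $\epsilon$-damage is also a global one, so both parts hold for both budgets.

*Proof:* Fix $0<\delta\le\eta/2$ with $c_3\psi(2\delta)\le1/8$. Put
$$\ell=\lfloor\delta n\rfloor,\qquad c(\eta)=\delta/80,\qquad d_0=\frac n{40\sqrt{m\log m}}.$$
Call neuron $i$ *light* if $|D_i|\le d_0$. At most $\epsilon n^2/d_0\le\ell$ neurons are not light. For a light neuron, (5) and the Cauchy–Schwarz inequality give
$$\sum_{j\in D_i}|w_{ij}|\le d_0\sqrt{18m\log(en/d_0)}<n/8.$$
By (3), a light neuron is never weak. As in Lemma 4, with probability at least $1-n^{-2}$ the first update from a probe makes at most $\ell$ errors.

Let $x$ differ from $u^\alpha$ on a set $J$ with $|J|\le2\ell$. A light neuron can err at $x$ only if $|(W(x-u^\alpha))_i|\ge n/2$. Suppose this holds on a set $T$ of $\ell$ neurons. By (4), the submatrix of $W$ on $T\times J$ has norm at most
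$$\|U_T\|\,\|U_J\|+m\le c_3\big(\phi(2\ell)+m\big)+m\le n/7.$$
Then $\sqrt\ell\,n/2\le(n/7)\cdot2\sqrt{2\ell}$, which is false. So $F(x)$ has at most $2\ell\le\eta n$ errors, and a) follows by induction.

For b), take $\epsilon=4/\sqrt{m\log m}$ and define $\tau$ by $Q(\tau)=\epsilon$, so that $\tau^2\sim\log m$. Sever the input $j\ne i$ at neuron $i$ exactly when
$$u_j^\alpha=1\quad\text{and}\quad w_{ij}-u_i^\alpha u_j^\alpha\le-\tau\sqrt{m-1}.$$
Given $u_i$, these events are independent over $j$, and by Lemma A3 each has probability $(\frac12+o(1))\epsilon$. Since $\epsilon n\ge\sqrt n$, Chernoff's bound shows that with high probability the local budget is respected for all $i$ and $\alpha$.

Each severed weight is at most $-(1-o(1))\sqrt{m\log m}$. The damaged weight $\tilde w$ therefore satisfies
$$E(\tilde w\mid u_i)\ge2-o(1),\qquad E(\tilde wu_j^\alpha\mid u_i)\ge u_i^\alpha+2-o(1).$$
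Lemma 1 now gives $F(\hat u^\alpha)=\mathbf 1$ and $F(\mathbf 1)=\mathbf 1$. □

## V. Arbitrary Weights

One might hope that the fragility in Theorem 1 is peculiar to the outer-product algorithm. We now drop (1) and (2). The weights may be any real numbers, diagonal terms included, and may depend on the memories in any way.

**Theorem 4:** Fix $0<\eta\le1$. Suppose that $\log m=o(n)$ and that $\epsilon=\epsilon(n)\le1$ satisfies $\epsilon^3n\to\infty$. With high probability, for every real $n\times n$ matrix $W$ there is a global $\epsilon$-damage under which at most
$$C(\eta)\,\epsilon^{-2}\log(e/\epsilon)$$
memories satisfy
$$|\langle u^\alpha,F^t(x)\rangle|\ge\eta n\quad\text{for some }x\in\mathbb B^n\text{ and some }t\ge2. \tag{9}$$
The constant $C(\eta)$ depends only on $\eta$.

*Remarks:* The bound involves neither $n$ nor $m$. From the second step on, the remaining memories cannot be approached from any initial state.

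When $\epsilon\to0$ and $\epsilon^3n\to\infty$, Theorem 1 a), with $m$ a small multiple of $\epsilon^{-2}$, shows that the bound is optimal apart from the logarithm. Like Theorem 1 b), the proof uses the fact that a neuron with no inputs takes a fixed state.

*Proof:* The devil uses a set of disabled neurons to give every other neuron a bias. The biases are chosen so that, at every state, nearly all fields are far from zero. We then show that a network with this property can approach only a few random vectors.

Put
$$\delta=\epsilon/6,\qquad K=\lceil\delta n\rceil,\qquad q=\lceil4/\eta\rceil,\qquad\gamma=\frac\delta{10q},\qquad k=\Big\lceil\frac{800\log(1/\delta)}{\eta^2\gamma^2}\Big\rceil.$$
Since $\epsilon^3n\to\infty$, we have $\gamma^2K\to\infty$. For large $n$ we also have $1/K\le\gamma$, $\delta K\ge n^{1/3}$ and $k\le2\delta n\log(1/\delta)$. Define
$$\mathcal Z=\{z\in\mathbb R^n:\|z\|_1\le1,\ \|z\|_\infty\le1/K\},\qquad f(s)=\max(-1,\min(1,s/\gamma)).$$
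The following is the only property of the memories that we need.

**Lemma 6:** With high probability, for all $b_1,\dots,b_n\in\mathbb R$ and $z_1,\dots,z_n\in\mathcal Z$, fewer than $k$ indices $\alpha$ satisfy
$$\max_{y\in\mathbb B^n}\Big|\sum_iu_i^\alpha f(b_i+\langle z_i,y\rangle)\Big|\ge\eta n/2. \tag{10}$$

*Proof:* We may assume $k\le m$. Since $|\langle z_i,y\rangle|\le1$ and $\gamma\le1$, we may also assume $|b_i|\le2$.

Fix a set $A$ of $k$ memories and signs $s_\alpha$, $\alpha\in A$. The variables $\xi_i^\alpha=s_\alpha u_i^\alpha$ are independent fair signs. Let
$$Z=\sup\sum_{i}\sum_{\alpha\in A}\xi_i^\alpha f(b_i+\langle z_i,y^\alpha\rangle),$$
where the supremum is over all the $b_i$, $z_i$ and $y^\alpha\in\mathbb B^n$. Write $\xi_i$ and $y_j$ for the vectors $(\xi_i^\alpha)_{\alpha\in A}$ and $(y_j^\alpha)_{\alpha\in A}$ in $\mathbb B^k$. By contraction (Lemma A4 b),
$$\gamma\,EZ\le2n\sqrt k+E\sup\sum_{i,j}z_{ij}\langle\xi_i,y_j\rangle.$$

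Let $\tau=\sqrt{2k\log(1/\delta)}$. For $v\in\mathbb B^k$, let $Y_v=\sum_i(|\langle\xi_i,v\rangle|-\tau)_+$. The constraints defining $\mathcal Z$ give
$$\sum_{i,j}z_{ij}\langle\xi_i,y_j\rangle\le n\tau+\frac1K\sum_jY_{y_j}\le n\tau+\frac1\delta\max_vY_v.$$
With $\lambda=\tau/k$,
$$Ee^{\lambda Y_v}\le\big(1+2e^{-\lambda\tau+\lambda^2k/2}\big)^n=(1+2\delta)^n.$$
Summing over the $2^k$ vectors $v$ and using Jensen's inequality, we obtain
$$\frac1\delta E\max_vY_v\le\frac k\tau\Big(\frac k\delta+2n\Big)\le2n\tau.$$
The last step holds because both $k/\delta$ and $2n$ are at most $2n\log(1/\delta)=n\tau^2/k$. By the choice of $k$, it follows that $EZ\le5n\tau/\gamma\le\eta nk/4$.

Changing one sign $\xi_i^\alpha$ changes $Z$ by at most $2$. Lemma A4 c) then gives
$$P\{Z\ge\eta nk/2\}\le e^{-\eta^2nk/32}.$$
There are at most $(2m)^k$ choices of $A$ and the signs, and $\log m=o(n)$. So with high probability $Z<\eta nk/2$ for every choice. Any $k$ indices satisfying (10) would contradict this. □

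We now construct the damage for a given $W$. Let $T_i$ index $K$ weights of largest magnitude in row $i$, and let $a_i$ be the least of these magnitudes. If $a_i>0$, multiply the row by a positive constant, which does not affect the dynamics, so that
$$\sum_j\min(|w_{ij}|,a_i)=1.$$
Then $a_i\le1/K\le\gamma$.

**Lemma 7:** There is a set $H$ of at most $2\delta n$ neurons with the following property. Whenever $a_i>0$, the weights $(w_{ij})_{j\in H}$ have $q$ subset sums that differ pairwise by at least $4\gamma$.

*Proof:* Put each neuron in $H$ independently with probability $\delta$. By Chernoff's bound, the inequality
$$\sum_{j\in H}\min(|w_{ij}|,a_i)\ge\delta/2=5q\gamma \tag{11}$$
fails with probability at most $e^{-\delta/(8a_i)}\le e^{-\delta K/8}=o(1/n)$. Also, $|H|\le2\delta n$ with probability at least $1/2$. Fix an $H$ of this size for which (11) holds whenever $a_i>0$.

For such an $i$, start from the subset of $H$ carrying negative weights. Run through $H$, removing each negative weight and adding each positive one. The step at $j$ raises the sum by $|w_{ij}|$. The terms of (11) are at most $\gamma$, so we can mark off $q$ consecutive runs of steps, in each of which these terms total between $4\gamma$ and $5\gamma$. The subset sums at the ends of the runs are as required. □

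Call neuron $i$ *active* if $i\notin H$ and $a_i>0$. The damage is as follows.

* At an inactive neuron, sever every nonzero input.
* At an active neuron, sever the inputs in $T_i\setminus H$. Of the inputs from $H$, keep only one of the $q$ subsets given by Lemma 7, and call its sum $b_i$.

The number of cuts is at most $n|H|+n(K+|H|)\le5\delta n^2+n\le\epsilon n^2$.

For active $i$, let $z_i$ be row $i$ with the entries in $T_i\cup H$ set to zero. Then $z_i\in\mathcal Z$. For inactive $i$, put $z_i=0$ and $b_i=1$. After one update all neurons in $H$ are in state $1$, so
$$F^t(x)_i=\operatorname{sgn}\big(b_i+\langle z_i,F^{t-1}(x)\rangle\big)\qquad(t\ge2). \tag{12}$$

It remains to choose the biases. Let $\chi(s)=\min(1,(2-|s|/\gamma)_+)$. This function is $1/\gamma$-Lipschitz, vanishes for $|s|\ge2\gamma$, and satisfies $|\operatorname{sgn}s-f(s)|\le\chi(s)$.

Choose each active $b_i$ uniformly from its $q$ values, independently over $i$. These values are at least $4\gamma$ apart, so $E\chi(b_i+s)\le1/q$ for every real $s$. Inactive neurons contribute $\chi(1)=0$. Let $\sigma_i$ be independent fair signs. By symmetrization and contraction (Lemma A4), and since $\|z_i\|^2\le1/K$,
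$$E\max_{y\in\mathbb B^n}\sum_i\chi(b_i+\langle z_i,y\rangle)\le\frac nq+\frac2\gamma E\Big\|\sum_i\sigma_iz_i\Big\|_1\le\frac nq+\frac{2n}{\gamma\sqrt K}\le\frac{\eta n}2.$$
Fix biases for which this maximum is at most $\eta n/2$. Replacing $\operatorname{sgn}$ by $f$ in (12) then changes any inner product $\langle u^\alpha,F^t(x)\rangle$ by at most $\eta n/2$. So (9) implies (10). By Lemma 6, fewer than $k=O(\eta^{-4}\epsilon^{-2}\log(e/\epsilon))$ memories satisfy (9). □

## VI. Conclusion

Random loss of a fraction $\epsilon$ of the links lowers the capacity estimate of [1] only by a factor of about $1-\epsilon$. Under malicious loss, in the range (2), the number of memories that the outer-product network can protect no longer grows with $n$. If most memories must survive, it is of order $\epsilon^{-2}$ for a global budget and of order $(\epsilon\log(1/\epsilon))^{-4}$ for a local one.

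Two gaps remain. We have not decided whether the logarithm in Theorem 4 is necessary. We also have no counterpart of that theorem for a local budget, so other weights may improve on the fourth-power law. Sharp constants, asynchronous updates, and symmetric severing of links are not treated here.

## Appendix A: Large Deviations

Besides the bounds of Chernoff and Hoeffding, we use the following standard results.

**Lemma A1:** If $\xi$ is a vector of independent fair signs, $M$ is a fixed matrix and $t>0$, then
$$P\{\|M\xi\|^2>2\|M\|_F^2+4t\|M\|^2\}\le e^{-t}.$$

*Proof:* Assume $M\ne0$. Let $\lambda=1/(4\|M\|^2)$, let $\mu_r$ be the singular values of $M$, and let $g$ be an independent standard Gaussian vector. Since $\cosh x\le e^{x^2/2}$,
$$Ee^{\lambda\|M\xi\|^2}=Ee^{\sqrt{2\lambda}\langle g,M\xi\rangle}\le Ee^{\lambda\|M^Tg\|^2}=\prod_r(1-2\lambda\mu_r^2)^{-1/2}\le e^{2\lambda\|M\|_F^2}.$$
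Now apply Markov's inequality. □

**Lemma A2** ([19, Secs. 2.6 and 4.4]): There are absolute constants $C,c>0$ such that the following hold for $t>0$.

a) An $s\times a$ matrix of independent fair signs has norm at most $C(\sqrt s+\sqrt a+t)$ with probability at least $1-2e^{-t^2}$.

b) If $X_1,\dots,X_n$ are independent and $P\{|X_j|\ge y\}\le2e^{-y^2/(2m)}$ for all $j$ and $y>0$, then $P\{|\sum_j(X_j-EX_j)|\ge t\}\le2e^{-ct^2/(nm)}$.

**Lemma A3:** Let $S_k$ be a sum of $k$ independent fair signs. Then $ES_k^4\le3k^2$ and $P\{|S_k|\ge y\}\le2e^{-y^2/(2k)}$. As $k\to\infty$, $E(S_k)_+\sim\sqrt{k/(2\pi)}$. If $\tau\to\infty$ and $\tau=o(k^{1/6})$, then $P\{S_k\ge\tau\sqrt k\}\sim Q(\tau)$ [20, Ch. VII].

**Lemma A4** ([21, Chs. 6 and 11]): Let $\sigma_1,\dots,\sigma_N$ be independent fair signs.

a) If $X_1,\dots,X_N$ are independent bounded random functions on a finite set, independent of the signs, then
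$$E\max_y\sum_i\big(X_i(y)-EX_i(y)\big)\le2E\max_y\sum_i\sigma_iX_i(y).$$

b) If $\mathcal V\subset\mathbb R^N$ is bounded and each $f_i:\mathbb R\to\mathbb R$ is $\Lambda$-Lipschitz, then
$$E\sup_{v\in\mathcal V}\sum_i\sigma_if_i(v_i)\le\Lambda\,E\sup_{v\in\mathcal V}\sum_i\sigma_iv_i.$$

c) If changing one sign changes $Z=Z(\sigma_1,\dots,\sigma_N)$ by at most $2$, then $P\{Z\ge EZ+t\}\le e^{-t^2/(2N)}$ for $t>0$.

## References

[1] S. S. Venkatesh, "Robustness in neural computation: Random graphs and sparsity," *IEEE Trans. Inform. Theory*, vol. 38, 1992.

[2] R. J. McEliece, E. C. Posner, E. R. Rodemich, and S. S. Venkatesh, "The capacity of the Hopfield associative memory," *IEEE Trans. Inform. Theory*, vol. 33, pp. 461–482, 1987.

[3] J. Komlós and R. Paturi, "Convergence results in an associative memory model," *Neural Networks*, vol. 1, pp. 239–250, 1988.

[4] C. M. Newman, "Memory capacity in neural network models: Rigorous lower bounds," *Neural Networks*, vol. 1, pp. 223–238, 1988.

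[5] J. Komlós and R. Paturi, "Effect of connectivity in an associative memory model," *J. Comput. System Sci.*, vol. 47, 1993.

[6] A. Bovier and V. Gayrard, "Rigorous bounds on the storage capacity of the dilute Hopfield model," *J. Statist. Phys.*, vol. 69, 1992.

[7] M. Nouri Shirazi, M. Nouri Shirazi, and S. Maekawa, "The effect of synaptic disconnection on the performance of Hopfield associative memories," *Trans. Inst. Systems, Control and Information Engineers*, vol. 7, pp. 26–31, 1994.

[8] M. Löwe and F. Vermet, "Capacity of an associative memory model on random graph architectures," *Bernoulli*, vol. 21, 2015; arXiv:1303.4542.

[9] H. Sompolinsky, "Neural networks with nonlinear synapses and a static noise," *Phys. Rev. A*, vol. 34, 1986.

[10] B. López and W. Kinzel, "Learning by dilution in a neural network," arXiv:cond-mat/9611130, 1996.

[11] "On the importance of hubs in Hopfield complex neuronal networks under attack," arXiv:cond-mat/0507677, 2005.

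[12] M. Gaikwad, "Algorithmic analysis of dense associative memory: Finite-size guarantees and adversarial robustness," arXiv:2604.12811, 2026.

[13] A. Kumar, A. Khina, F. Mallmann-Trenn, and E. Natale, "Beyond fixed points: Superpolynomial capacity of asymmetric Hopfield networks," arXiv:2605.24611, 2026.

[14] B. Sudakov and V. H. Vu, "Local resilience of graphs," *Random Structures Algorithms*, vol. 33, 2008.

[15] D. Peleg, "Local majorities, coalitions and monopolies in graphs: A review," *Theoret. Comput. Sci.*, vol. 282, 2002.

[16] S. Hong, N. Carlini, and A. Kurakin, "Handcrafted backdoors in deep neural networks," in *Advances in Neural Information Processing Systems*, 2022.

[17] V. Koltchinskii and D. Panchenko, "Empirical margin distributions and bounding the generalization error of combined classifiers," *Ann. Statist.*, vol. 30, 2002.

[18] S. Ben-David, N. Eiron, and H. U. Simon, "Limitations of learning via embeddings in Euclidean half spaces," *J. Mach. Learn. Res.*, vol. 3, 2002.

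[19] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[20] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. 1, 3rd ed. Wiley, 1968.

[21] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.
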